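# From On/Off Feasibility to Stable Current Sharing and Voltage Balancing in Consensus-Based DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which ranges of ZIP (constant impedance, current, and power) loads a DC microgrid can supply while sharing current and balancing voltages. Every bus has a generation unit, and the loads range over independent intervals whose constant-power parts contain zero. Suppose that both objectives can be met at some steady state, stable or not, whenever each load is at its minimum or its maximum. We prove that every intermediate load then has a steady state in the convex hull of the given ones, so convex voltage and line-current limits are inherited. This steady state is voltage-stable, except possibly when a constant-power load is at a nonzero end of its range. For fixed impedance and current loads, this gives an exact loadability formula. With explicit local gains and averaged, unsaturated converters, the consensus controller of Nahata and Ferrari-Trecate makes these voltage-stable states locally exponentially stable, even without resistive loads. Stability is global if the undervoltage limit exceeds two thirds of the voltage without constant-power loads, and these loads cap their current below the limit.

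## I. INTRODUCTION

In an islanded DC microgrid (DCmG), the distributed generation units (DGUs) should supply currents proportional to their ratings, and a weighted average of the voltages should stay at its reference. Consensus-based secondary controllers pursue both goals using only neighbor-to-neighbor communication [1]–[3]. With constant-power (P) loads, however, a steady state meeting the goals may not exist, and one that exists may be unstable.

Nahata and Ferrari-Trecate [1] showed that these steady states solve power-flow equations restricted to a hyperplane. They gave a sufficient condition for existence and a separate one for stability. The latter, $P_i<Y_iV_i^2$, requires the resistive load at each bus to consume more than the P load. Their global result covers only $P=0$. The extension [2] treats exponential loads and keeps the same existence test. The power-sharing analyses [4], [5] assume a suitable equilibrium, and [6] designs gains by matrix inequalities around a given one. For economic dispatch, [7] relates local stability to the sign of a power-flow determinant. These works do not identify the load ranges that can be supplied, nor whether some other controller could supply more.

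For grids with fixed source voltages, the static problem is understood [8], [9]. Voltages decrease as loads grow, so it suffices to test the peak load, and every strictly feasible load has a stable high-voltage solution. Current sharing destroys this monotonicity. Switching off a load can make the equations unsolvable, and a feasible load can have only unstable solutions (Section IV). Fixed-point and degree methods [10]–[12] can handle such equations, but they yield sufficient conditions.

### A. Paper Contributions

We show that feasibility implies stability once it is required of the load range rather than of a single load. The ranges are independent intervals, and each P load may be zero.

First, Theorem 1 reduces the problem to $2^N$ on/off patterns, where $N$ is the number of buses. If these have solutions in a convex operating region, then every load in the range has one there. It is voltage-stable away from the nonzero ends of the P ranges. No smallness of the loads is assumed.

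Second, for fixed Z and I loads, Corollary 1 gives the exact loadability limit. Proposition 1 shows that the on/off test is coNP-hard, so no efficient exact test exists unless P = NP.

Third, Theorem 2 shows that the controller of [1], with explicit local gains, stabilizes these voltage-stable solutions without the condition $P_i<Y_iV_i^2$. Stability is local in general, and global under the two further conditions in the abstract. Since every controller needs the on/off patterns to be feasible, none can serve a larger range, apart from its boundary.

Several tools are borrowed. Weighted sums of the power-flow equations certify infeasibility in [8], [13]. Theorem 1 is a nonlinear relative of Rohn's vertex theorems for linear interval systems [14]. The Lyapunov function combines the ideas of the Brayton–Moser potential [15] and of storage functions in the state derivatives [16].

### B. Preliminaries and notation

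For a vector $x$, $[x]$ is the diagonal matrix with diagonal $x$, and $|x|$ is the Euclidean norm. Inequalities between vectors, and the parts $x^\pm=\max\{\pm x,0\}$ of vectors and matrices, are entrywise. The identity is $\mathbf I$, and $\mathbf 1$ is the all-ones vector.

We use three standard facts.

- *Gordan's alternative:* for a real matrix $M$, either $M\eta<0$ for some $\eta$, or $M^T\lambda=0$ for some nonzero $\lambda\ge0$.
- A bounded algebraic subset of $\mathbb C^N$ is finite.
- If a convex function on an open convex set has a finite infimum subject to an affine equation, then a Lagrange multiplier exists [17, Thm. 28.2].

## II. DCmG MODEL AND PRIMARY VOLTAGE CONTROL

We use the model of [1], [2]. The electrical graph is connected, with buses $\mathcal D=\{1,\dots,N\}$, $N\ge2$, and incidence matrix $B$.

*Lines and DGUs:* The line currents $I$, bus voltages $V$, and DGU currents $I_t$ obey

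$$
\begin{aligned}
L\dot I&=-RI+B^TV,\\
C_t\dot V&=I_t-I_L(V)-BI,\\
L_t\dot I_t&=-V-R_tI_t+V_t .
\end{aligned}\tag{1}
$$

The matrices $L,R,C_t,L_t,R_t$ are positive diagonal, and the averaged converter command $V_t$ is not saturated. We write $\mathcal L_e=BR^{-1}B^T$.

*Primary control:* Given references $V_{ref}>0$ and a secondary input $\omega_i$, DGU $i$ applies

$$
\dot v_i=V_{ref,i}-V_i-\omega_i,\qquad V_{ti}=k_{1,i}V_i+k_{2,i}I_{ti}+k_{3,i}v_i+k_{4,i}\omega_i, \tag{2}
$$

with $k_{3,i}\neq0$ and the sign convention of [2] for $k_{4,i}$.

*Load model:* The load at bus $i$ has constant parameters $\theta_i=(Y_i,\bar I_i,P_i)$ and draws

$$
I_{Li}(V_i)=Y_iV_i+\bar I_i+P_i/V_i. \tag{3}
$$

**Assumption 1.** The load $\theta=(Y,\bar I,P)$ lies in a box $\Theta=[\theta^{\min},\theta^{\max}]$ with $Y^{\min}\ge0$ and $P^{\min}\le0\le P^{\max}$.

Negative $P_i$ represent constant-power generation. We set

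$$
\mathcal P=[P^{\min},P^{\max}],\qquad \mathcal P^\circ=\bigcup_{0\le t<1}t\mathcal P .
$$

For $S\subseteq\mathcal D$, the *on/off pattern* $\theta^S$ equals $\theta_i^{\max}$ for $i\in S$ and $\theta_i^{\min}$ for $i\notin S$.

## III. SECONDARY CONTROL IN DCmGs

### A. Problem formulation

Let $w>0$ be the vector of rated DGU currents. *Current sharing* means $I_t\in\mathbb Rw$, and *voltage balancing* means $w^TV=w^TV_{ref}$. Define

$$
\begin{gathered}
\mathcal V=\{V>0:\ w^TV=w^TV_{ref}\},\qquad \mathcal T=\{\xi:\ w^T\xi=0\},\\
F_\theta(V)=\mathcal L_eV+I_L(V),\qquad J_\theta(V)=\mathcal L_e+[Y]-[V]^{-2}[P].
\end{gathered}
$$

**Definition 1 (Solutions and voltage stability).** A *solution* for the load $\theta$ is a vector $V\in\mathcal V$ with $F_\theta(V)\in\mathbb Rw$. It is *voltage-stable* if $J_\theta(V)$ is positive definite on $\mathcal T$.

Steady-state operating limits are described by a compact convex set $\mathcal K\subset\mathcal V$. Voltage bands, line-current limits, and bounds on line losses can all be expressed in this way.

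### B. Consensus-based secondary control

Let $\mathcal L_c$ be the Laplacian of a connected undirected communication graph with weights $a_{ij}$. The secondary layer of [1] is

$$
\dot\Omega=\mathcal L_c[w]^{-1}I_t,\qquad \omega=[w]^{-1}\mathcal L_c\Omega. \tag{4}
$$

The sum $\mathbf 1^T\Omega$ is conserved and affects no other variable, so we set it to zero. The closed-loop state is $X=(V,I_t,v,I,\Omega)$.

### C. Analysis of Equilibria

The first lemma is essentially Lemma 1 of [1].

**Lemma 1 (Steady states).** Under any controller, a steady state of (1) with $V>0$ meets both objectives if and only if $V$ is a solution. For any load characteristic, the equilibria of (1), (2), (4) correspond bijectively to the vectors $V$ with $w^TV=w^TV_{ref}$ and $\mathcal L_eV+I_L(V)\in\mathbb Rw$.

*Proof.* In steady state, $I=R^{-1}B^TV$ and $I_t=\mathcal L_eV+I_L(V)$, which proves the first claim. Next, $\dot\Omega=0$ means $I_t\in\mathbb Rw$, and $\dot v=0$ means $\omega=V_{ref}-V$. The map $\Omega\mapsto\omega$ is a bijection from $\mathbf 1^\perp$ onto $\mathcal T$. Finally, $\dot I_t=0$ determines $v$. ∎

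**Theorem 1 (On/off feasibility implies voltage stability).** Let Assumption 1 hold, and let $\mathcal K\subset\mathcal V$ be compact and convex. The following are equivalent:

1) Every on/off pattern has a solution in $\mathcal K$.

2) For every $\xi\in\mathcal T$ there is $V^\xi\in\mathcal K$ such that $\xi^TF_\theta(V^\xi)\le0$ for all $\theta\in\Theta$.

3) For every $(Y,\bar I)$ in the range, there is a continuous map $\hat V:\mathcal P\to\mathcal K$ such that $\hat V(P)$ is a solution for $(Y,\bar I,P)$, voltage-stable whenever $P\in\mathcal P^\circ$.

**Remark 1 (Optimality of $\hat V$).** One may take for $\mathcal K$ the convex hull of any $2^N$ solutions, one per pattern. The proof shows that $\hat V$ does not depend on $\mathcal K$. Hence, if all patterns are solvable, every convex function $\varphi$ satisfies

$$
\max_{\theta\in\Theta}\varphi(\hat V)=\max_{S\subseteq\mathcal D}\ \min\{\varphi(V):\ V\text{ is a solution for }\theta^S\}.
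$$

Thus $\hat V$ is worst-case optimal for all convex criteria at once. This replaces the high-voltage property of grids with fixed sources.

For the proof, fix $(Y,\bar I)$ and write $F_P$ and $J_P$. The matrix $A=\mathcal L_e+[Y]$ is positive definite on $\mathcal T$. Let the columns of $U$ form a basis of $\mathcal T$, and put

$$
Z=U(U^TAU)^{-1}U^T .
$$

Then $Z\succeq0$, $\ker Z=\mathbb Rw$, and $Zh$ is the unique $\xi\in\mathcal T$ with $A\xi-h\in\mathbb Rw$. Let $V^*$ be the unique vector with $w^TV^*=w^TV_{ref}$ and $AV^*+\bar I\in\mathbb Rw$. It is the voltage without P loads. The solutions are the positive vectors satisfying

$$
V=V^*-Z[V]^{-1}P. \tag{5}
$$

Two identities follow by direct expansion. If $\xi=Zh$ and $V\in\mathcal V$, then

$$
\xi^TF_P(V)=h^T(V-V^*)+\sum_i\xi_iP_i/V_i. \tag{6}
$$

If $V$ is a solution, $\xi\in\mathcal T$, and $V'\in\mathcal V$, then

$$
\xi^TF_P(V')=\xi^TJ_P(V)(V'-V)+\sum_i\xi_iP_i\frac{(V_i'-V_i)^2}{V_i^2V_i'}. \tag{7}
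$$

By the implicit function theorem, a voltage-stable solution continues to nearby $P$ as a smooth, locally unique, voltage-stable solution.

**Lemma 2 (Finiteness).** Every load has finitely many solutions.

*Proof.* The currents $y=[V]^{-1}P$ of a solution determine it through (5). They lie in the algebraic set

$$
\{y\in\mathbb C^N:\ y_i(V^*-Zy)_i=P_i\ \text{for all }i\}.
$$

On this set, $\bar y^TZy\le|y||V^*|+\sum_i|P_i|$. If the set were unbounded, $y/|y|$ would converge along some unbounded sequence to a nonzero complex multiple of $w$. Then every $|y_i|\to\infty$, so $V^*-Zy\to0$. This contradicts $w^T(V^*-Zy)=w^TV_{ref}>0$. The set is therefore bounded, hence finite. ∎

The remainder in (7) is nonnegative when all $\xi_iP_i\ge0$. Because $Z$ has entries of both signs, no Perron–Frobenius theorem supplies such a vector at a singular point. The next lemma obtains it from the shape of the load range.

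**Lemma 3 (Signs at the first singularity).** Let $t>0$, and let $\hat V:t\mathcal P\to\mathcal V$ be a continuous family of solutions that is voltage-stable on $t\mathcal P^\circ$. Suppose that $V=\hat V(P)$ is not voltage-stable. Then there is $\xi\in\mathcal T$ with $J_P(V)\xi\in\mathbb Rw$ such that the numbers $\xi_iP_i$ are nonnegative and not all zero.

*Proof.* By continuity, $J=J_P(V)$ is positive semidefinite on $\mathcal T$. Hence $J\zeta\in\mathbb Rw$ for some nonzero $\zeta\in\mathcal T$. In particular, $\mathcal S=\{i:P_i\ne0\}$ is nonempty.

We parametrize solutions by currents $y\in\mathbb R^{\mathcal S}$, extended by zero:

$$
V(y)=V^*-Zy,\qquad P(y)=[y]V(y),\qquad \pi_i(y)=P_i(y)/P_i\quad(i\in\mathcal S).
$$

If $V(y)>0$, it is a solution for $P(y)$. At $y^0=[V]^{-1}P$ we have $\pi=\mathbf 1$, and the Jacobian of $\pi$ has entries

$$
M_{ij}=\delta_{ij}V_i/P_i-Z_{ij}/V_i .
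$$

Suppose that $M^T\lambda=0$ with $\lambda\ge0$, $\lambda\neq0$. Extend $\lambda$ by zero, and put $h=[V]^{-1}\lambda$ and $\xi=Zh$. Then $\xi_iP_i=V_i^2h_i$ for all $i$. Hence $J\xi=A\xi-h\in\mathbb Rw$, and $\xi$ is the required vector.

By Gordan's alternative, it remains to exclude $M\eta<0$. Given such an $\eta$, choose an open ball $\mathcal B$ about $y^0$ on which $V(y)>0$, $\pi(y)>0$, and every $\pi_i$ has negative derivative along $\eta$. Let

$$
\mathcal U=\{y\in\mathcal B:\ \pi(y)<\mathbf 1\}.
$$

For $y\in\mathcal U$, we have $P(y)\in t\mathcal P^\circ$. Call $y\in\mathcal U$ *good* if $V(y)=\hat V(P(y))$. The good points form a closed subset of $\mathcal U$ by continuity, and an open one by local uniqueness.

Choose $s_0>0$ with $y^0+s_0\eta\in\mathcal U$. Then choose a ball $\mathcal B'\subset\mathcal B$ about $y^0$ with $\mathcal B'+s_0\eta\subset\mathcal U$. If $y\in\mathcal B'$ and $\pi(y)\le\mathbf 1$, the segment $\{y+s\eta:0<s\le s_0\}$ lies in $\mathcal U$ and ends in the ball $\mathcal B'+s_0\eta$. All such segments therefore lie in one connected component of $\mathcal U$.

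For $\rho<1$ close to $1$, the point $[\hat V(\rho P)]^{-1}\rho P$ is good and lies in $\mathcal B'$. So the whole component is good. Letting $s\to0$ gives

$$
V(y)=\hat V(P(y))\quad\text{whenever } y\in\mathcal B' \text{ and } \pi(y)\le\mathbf 1. \tag{8}
$$

Now take $y_\pm=y^0\pm s[V]^{-2}[P]\zeta$ with $s>0$ small. Since $Z[V]^{-2}[P]\zeta=\zeta$,

$$
V(y_\pm)=V\mp s\zeta,\qquad \pi_i(y_\pm)=1-s^2\zeta_i^2/V_i^2\le1.
$$

These two points have the same load and different voltages, contradicting (8). ∎

*Proof of Theorem 1.* Clearly 3) implies 1). Assume 1). Given $\xi\in\mathcal T$, let $S=\{i:\xi_i>0\}$, and let $V^\xi\in\mathcal K$ be a solution for $\theta^S$. Then

$$
\xi^TF_\theta(V^\xi)\le\xi^TF_{\theta^S}(V^\xi)=0\qquad\text{for all }\theta\in\Theta,
$$

which is 2). We prove that 2) implies 3) in four steps.

*Step 1: the starting point.* For every $h$, (6) with $P=0$ and $\xi=Zh$ gives $h^TV^\xi\le h^TV^*$. By separation, $V^*\in\mathcal K$. So $V^*$ is the only solution for $P=0$, and it is voltage-stable.

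Call a continuous family of voltage-stable solutions on $t\mathcal P$ a *branch*. A branch exists for small $t>0$. Any two branches agree on their common domain, by local uniqueness and connectedness. Let $t^*>0$ be the supremum of those $t\le1$ for which a branch exists.

*Step 2: for $t\le1$, a branch takes values in $\mathcal K$.* Fix $h\in\mathbb R^N$. Let $P$ minimize $h^T\hat V$ over $t\mathcal P$, and put $V=\hat V(P)$ and $J=J_P(V)$. Since $J$ is definite on $\mathcal T$, there is $\xi\in\mathcal T$ with $J\xi-h\in\mathbb Rw$.

Differentiating $F_P(\hat V(P))\in\mathbb Rw$ and multiplying by $\xi^T$ gives

$$
h^T\frac{\partial\hat V}{\partial P_i}=\xi^TJ\frac{\partial\hat V}{\partial P_i}=-\frac{\xi_i}{V_i}.
$$

Moving $P_i$ toward zero keeps $P$ in $t\mathcal P$, so minimality forces $\xi_iP_i\ge0$ for every $i$. By 2) and (7),

$$
0\ge\xi^TF_P(V^\xi)\ge h^T(V^\xi-V).
$$

Thus the minimum of $h^T\hat V$ over $t\mathcal P$ is at least the minimum of $h^TV'$ over $V'\in\mathcal K$. Since $h$ is arbitrary, the claim follows by separation.

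*Step 3: passage to the limit.* The branches define a continuous map $\hat V$ from the convex set $t^*\mathcal P^\circ$ into $\mathcal K$. Its cluster set at $P\in t^*\mathcal P$ is

$$
\bigcap_{\rho>0}\operatorname{cl}\,\{\hat V(P'):\ P'\in t^*\mathcal P^\circ,\ |P'-P|<\rho\}.
$$

This is a nested intersection of nonempty compact connected sets, so it is nonempty and connected. It consists of solutions for $P$, so by Lemma 2 it is one point. Hence $\hat V$ extends to a continuous family of solutions $t^*\mathcal P\to\mathcal K$.

*Step 4: $t^*=1$.* Suppose that $t^*<1$. If $\hat V(P)$ is not voltage-stable for some $P\in t^*\mathcal P$, take $\xi$ from Lemma 3. By (7), $\xi^TF_P(V^\xi)\ge0$. Since $P/t^*\in\mathcal P$, statement 2) gives the contradiction

$$
0\ge\xi^TF_{P/t^*}(V^\xi)=\xi^TF_P(V^\xi)+\Big(\frac1{t^*}-1\Big)\sum_i\frac{\xi_iP_i}{V^\xi_i}>0.
$$

So $\hat V$ is voltage-stable on the compact set $t^*\mathcal P$, and the implicit function theorem applies uniformly there. For $t$ slightly above $t^*$, assigning to $P\in t\mathcal P$ the unique solution near $\hat V(t^*P/t)$ defines a branch. This contradicts the definition of $t^*$. ∎

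Dropping the operating limits gives the loadability limit itself.

**Corollary 1 (Exact loadability).** Let Assumption 1 hold, and fix $(Y,\bar I)$ with $V^*>0$. Put $q_i(\xi)=\max\{\xi_iP_i^{\min},\xi_iP_i^{\max}\}$ and

$$
\kappa=\max\Big\{2\sum_i\sqrt{\lambda_i\,q_i(Z\lambda)}\ :\ \lambda\ge0,\ \lambda^TV^*=1\Big\}. \tag{9}
$$

1) If $\kappa<1$, every $P\in\mathcal P$ has a voltage-stable solution, depending continuously on $P$.

2) If $\kappa>1$, some vertex of $\mathcal P$ has no solution.

Replacing $\mathcal P$ by $t\mathcal P$ multiplies $\kappa$ by $\sqrt t$. The exact loadability factor is therefore $1/\kappa^2$.

*Proof.* For 2), let $\lambda$ attain (9), put $\xi=Z\lambda$, and choose a vertex $P$ with $\xi_iP_i=q_i(\xi)$ for all $i$. By (6), a solution would satisfy

$$
1=\sum_i\big(\lambda_iV_i+q_i(\xi)/V_i\big)\ge\kappa .
$$

For 1), fix a nonzero $\xi\in\mathcal T$. The function

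$$
\Phi(\xi,V)=\max_{P\in\mathcal P}\xi^TF_P(V)=(A\xi)^T(V-V^*)+\sum_iq_i(\xi)/V_i
$$

is convex in $V>0$ and bounded below on $\mathcal V$. By Lagrange duality, there is $\lambda\in A\xi+\mathbb Rw$ with

$$
\inf_{V\in\mathcal V}\Phi(\xi,V)=\inf_{V>0}\Big\{\lambda^T(V-V^*)+\sum_iq_i(\xi)/V_i\Big\}.
$$

Finiteness forces $\lambda\ge0$, and $Z\lambda=\xi$ gives $\lambda\ne0$. The infimum thus equals

$$
2\sum_i\sqrt{\lambda_iq_i(\xi)}-\lambda^TV^*\le(\kappa-1)\lambda^TV^*<0 .
$$

By compactness of the unit sphere of $\mathcal T$, finitely many points $V\in\mathcal V$ suffice to make $\Phi(\xi,V)<0$ for every $\xi\ne0$. Their convex hull satisfies statement 2) of Theorem 1 for the fixed $(Y,\bar I)$. Apply this argument to $t\mathcal P$, with $t>1$ and $t\kappa^2<1$, to include the boundary of $\mathcal P$. ∎

**Remark 2 (A simple sufficient test).** Let $P^{\min}=0$, and let $P_{cri}=4[V^*]^{-1}Z[V^*]^{-1}$ be the critical power matrix of [1]. The Cauchy–Schwarz inequality gives, at a maximizer of (9),

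$$
\kappa^2\le4\sum_j\frac{q_j(Z\lambda)}{V_j^*}\le\|P_{cri}^+P^{\max}\|_\infty .
$$

So the existence test of [1], applied to the positive part of $P_{cri}$, also guarantees voltage stability throughout $\mathcal P$.

**Proposition 1 (Complexity).** Deciding statement 1) of Theorem 1 is coNP-hard. This holds even for equal ratings, pure P loads, and $\mathcal K$ defined by lower voltage limits.

*Proof.* We reduce from MAX-CUT [18]. Take a graph with $m$ edges and an integer $1\le k\le m$. Create a bus for each vertex, two buses $e_\pm$ for each edge $e=(i,j)$, and a bus $0$. Let $n$ be their number.

Let $\Gamma$ be the symmetric $n\times n$ matrix whose only nonzero entries, up to symmetry, are

$$
\Gamma_{e_\pm,i}=\pm1,\qquad \Gamma_{e_\pm,j}=\mp1,\qquad \Gamma_{e_\pm,0}=1 .
$$

Put $\eta=\eta_0n^{-4}$, where $\eta_0>0$ is a small absolute rational constant, and $M=(\mathbf I+\mathbf 1\mathbf 1^T)^{-1}$. The matrix $M^2$ has off-diagonal entries $-(n+2)/(n+1)^2$ and row sums $(n+1)^{-2}$. The matrix $M(\mathbf I+\eta\Gamma)^{-1}M$ differs from it by $O(\eta n)$ in spectral norm. So it also has negative off-diagonal entries and positive row sums, and it is the leading block of a Laplacian $\mathcal L_e$ on $n+1$ buses.

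Take $w=V_{ref}=\mathbf 1$ and $Y=\bar I=0$. Then $V^*=\mathbf 1$, and the choice $U=(\mathbf I,\,-\mathbf 1)^T$ shows that the leading block of $Z$ is $\mathbf I+\eta\Gamma$. Let $P^{\min}=0$. Let $P_i^{\max}=3/16$ at vertex and edge buses, and $P_i^{\max}=0$ at the other two. Impose $V_i\ge0.7$ at every bus except $0$.

Let $x$ indicate the loaded buses. By (5), the currents of a solution within these limits satisfy

$$
y_i=x_i\,\psi\big(1-\eta(\Gamma y)_i\big),\qquad \psi(u)=\tfrac12\Big(u-\sqrt{u^2-3/4}\Big).
$$

The right side is a contraction of $[0,0.27]^n$. Its fixed point has $y_i=x_i/4+O(\eta n)$ and respects the limits. Moreover, $V_0=1-\eta\Sigma$, where $\Sigma$ is the total current of the edge buses.

If some edge bus is off, then $\Sigma<m/2$. If all are on, $\psi(1)=1/4$ and $\psi''(1)=3$ give

$$
\Sigma=\frac m2+\frac{3\eta^2}{16}\Big(\sum_{(i,j)}(x_i-x_j)^2+O(\eta n^2)\Big).
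$$

Hence some pattern violates $V_0\ge1-\eta m/2-\frac3{16}\eta^3(k-\frac12)$ exactly when a cut of size at least $k$ exists. All data are rational and of polynomial size. ∎

### D. Stability of the DCmG network

Voltage stability is a static property. We now give gains that turn it into stability of the full closed loop.

Fix undervoltage limits $\underline V>0$ and a constant $\tau\ge2\max_lL_l/R_l$. For each bus define

$$
\sigma_i=Y_i^{\max}+\frac{\max\{P_i^{\max},-P_i^{\min}\}}{\underline V_i^2},\qquad G_i=\sum_{l\sim i}\frac1{R_l},
$$

$$
c_i=\max\{C_{ti},2\tau\sigma_i\},\qquad s_i=\frac{\sqrt{c_i-C_{ti}}}{w_i},
$$

where $l\sim i$ means that line $l$ is incident to bus $i$. Choose $k_{P,i}$, $k_{I,i}$, $b_i$, and the communication weights so that

$$
\begin{gathered}
k_{P,i}\ge\frac{16c_i}{\tau},\qquad k_{I,i}>\frac{2c_i}{\tau^2}+\frac{5G_i}{\tau},\qquad b_i>\frac{2c_i}{C_{ti}}\Big(\frac1\tau+\frac{k_{I,i}}{k_{P,i}}\Big),\\
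\chi:=\max_i\sum_ja_{ij}(s_i+s_j)<\frac12 .
\end{gathered}\tag{10}
$$

Such a choice is always possible. The gains in (2) are

$$
k_{4,i}=k_{1,i}-1=-L_{ti}b_ik_{P,i},\qquad k_{2,i}=R_{ti}-L_{ti}b_i,\qquad k_{3,i}=L_{ti}b_ik_{I,i}. \tag{11}
$$

For the global statement we use *current-limited* loads, which agree with (3) when $V\ge\underline V$:

$$
I_{Li}(V_i)=Y_iV_i+\bar I_i+\frac{P_i}{\max\{V_i,\underline V_i\}},\qquad V_i\in\mathbb R. \tag{12}
$$

**Theorem 2 (Stability throughout the feasible range).** Let Assumption 1 hold. Suppose that every on/off pattern has a solution in a compact convex set $\mathcal K\subset\{V\in\mathcal V:V\ge\underline V\}$. Consider (1)–(4) with (10), (11), and a constant load $\theta\in\Theta$. Let $\bar X$ be the equilibrium whose voltage is $\hat V(P)\in\mathcal K$.

1) If $P\in\mathcal P^\circ$, then $\bar X$ is locally exponentially stable.

2) Every trajectory that satisfies $V\ge\underline V$ at all times converges to an equilibrium, and so attains both objectives.

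3) If $\underline V>\frac23V^*$, then statement 1) holds for all $P\in\mathcal P$, and the limit in statement 2) is always $\bar X$. If moreover (3) is replaced by (12), then $\bar X$ is globally asymptotically stable.

**Remark 3 (Locality).** Each DGU needs only its own data, the common constant $\tau$, the conductance of its incident lines, and its communication neighbors' $s_j$. Unlike the design in [1], this one uses line data and takes $k_{4,i}=k_{1,i}-1$. If $C_{ti}\ge2\tau\sigma_i$ at all buses, the communication weights are arbitrary. A capacitor condition of this type appears in [19].

The proof uses three lemmas.

**Lemma 4 (Dissipation).** Assume (10) and (11), and let each $I_{Li}$ be any $\sigma_i$-Lipschitz function on $\mathbb R$. There are a locally Lipschitz function $H(X)$ and $\epsilon>0$ such that $\dot H\le-\epsilon|\dot X|^2$ almost everywhere along trajectories.

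*Proof.* Bus indices are omitted, and $C$ stands for $C_{ti}$. Write

$$
e=V+\omega-V_{ref},\qquad p=\dot V,\qquad n=\dot\omega,\qquad j=\dot I_t,\qquad \iota=\dot I .
$$

By (10), $bk_P>k_I$. So the relations

$$
e=f+r/b,\qquad j=-k_If-k_Pr
$$

define $f$ and $r$ as functions of the state. By (11), $\dot j=-b(k_P\dot e+j+k_Ie)$, and substitution gives $(bk_P-k_I)(\dot f-r)=0$. Hence, almost everywhere,

$$
\dot f=r,\qquad \dot r=b(p+n-r),\qquad C\dot p=j-z,\qquad L\dot\iota=-R\iota+B^Tp,
$$

where $z=gp+B\iota$ and the incremental conductances satisfy $|g_i|\le\sigma_i$.

Put $m=c-C$ and $E(V)=\frac12V^T\mathcal L_eV+\sum_i\int_0^{V_i}I_{Li}$. Define $H=H_0+\tau H_1+H_2$, where

$$
\begin{aligned}
H_0&=E(V)-I_t^Te-\tfrac12\iota^TL^2R^{-1}\iota,\\
H_1&=\tfrac12|\dot\Omega|^2+\tfrac12\iota^TL\iota+\tfrac12\sum_i\big(Cp^2+k_If^2+2k_Ifr/b+k_Pr^2/b\big),\\
H_2&=\sum_i\big(2Cfp+\tfrac12(k_P-k_I/b)f^2-mrp/b\big).
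\end{aligned}
$$

From (1) and (4),

$$
\nabla E=I_t-C_tp+BR^{-1}L\iota,\qquad I_t^Tn=|\dot\Omega|^2,\qquad \tfrac{d}{dt}\tfrac12|\dot\Omega|^2=n^Tj .
$$

With $\mu=m/(bC)$, it follows that

$$
\begin{aligned}
\dot H_0&=-|\dot\Omega|^2+\iota^TL\iota-\sum_i(Cp^2+je),\\
\dot H_1&=-\iota^TR\iota-\sum_i\big(gp^2+(k_P-k_I/b)r^2\big),\\
\dot H_2&=\sum_i\big(2Crp+(2f-\mu r)(j-z)+(k_P-k_I/b)fr-mp(p+n-r)\big).
\end{aligned}\tag{13}
$$

Set $\phi=f-\mu r/2$ and $\beta=1/b+\mu=c/(bC)$. Collecting terms gives

$$
-\dot H=|\dot\Omega|^2+\iota^T(\tau R-L)\iota+\sum_iW_i,
$$

where

$$
\begin{aligned}
W&=(c+\tau g)p^2+\rho r^2+k_I\phi^2-(C+c)rp+2\phi z+mpn,\\
\rho&=(\tau-\beta)k_P-(\tau/b+\mu^2/4)k_I .
\end{aligned}
$$

The bound on $b$ in (10) says $\beta(k_P+\tau k_I)<\tau k_P/2$. In particular $\mu<\tau$, so

$$
\rho\ge\tau k_P-\beta(k_P+\tau k_I)>\tau k_P/2\ge8c .
$$

Also $|\tau g|\le c/2$ and $\tau R-L\succeq\tau R/2$.

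Let $\Lambda_i=\sum_{l\sim i}R_l\iota_l^2$. Then $(B\iota)_i^2\le G_i\Lambda_i$ and $\sum_i\Lambda_i=2\iota^TR\iota$. The cross terms obey

$$
\begin{aligned}
(C+c)|rp|&\le\tfrac c8p^2+8cr^2, & 2|g\phi p|&\le\tfrac c8p^2+\tfrac{2c}{\tau^2}\phi^2,\\
m|pn|&\le\tfrac c8p^2+2mn^2, & 2|\phi(B\iota)_i|&\le\tfrac\tau5\Lambda_i+\tfrac{5G_i}{\tau}\phi^2 .
\end{aligned}
$$

Finally, by (4) and the Cauchy–Schwarz inequality,

$$
\sum_im_in_i^2\le2\sum_is_i^2\Big(\sum_ka_{ik}\Big)\sum_ka_{ik}\big(\dot\Omega_i^2+\dot\Omega_k^2\big)\le2\chi^2|\dot\Omega|^2 .
$$

Altogether,

$$
-\dot H\ge(1-4\chi^2)|\dot\Omega|^2+\frac\tau{10}\iota^TR\iota+\sum_i\Big(\frac c8p^2+(\rho-8c)r^2+\Big(k_I-\frac{2c}{\tau^2}-\frac{5G_i}\tau\Big)\phi^2\Big).
$$

All coefficients are positive. The vector $(\dot\Omega,\iota,p,r,\phi)$ is an invertible linear function of $\dot X$, because $\dot v=-e$. This proves the lemma. ∎

For constant $g$, let $\mathcal A_g$ be the closed-loop matrix for the linear loads $I_L(V)=[g]V$, restricted to $\mathbf 1^T\Omega=0$.

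**Lemma 5 (Linear stability).** Assume (10) and (11). If $|g_i|\le\sigma_i$ for all $i$, and $\mathcal L_e+[g]$ is positive definite on $\mathcal T$, then $\mathcal A_g$ is Hurwitz.

*Proof.* Set $V_{ref}=0$. By Lemma 4, $\dot X=\mathcal A_gX$ has no nonconstant periodic trajectory. By Lemma 1, its only equilibrium is zero. So $\mathcal A_g$ has no eigenvalue on the imaginary axis.

The hypotheses persist along the segment from $g$ to $\sigma$, so it suffices to treat $g=\sigma$. In that case $H_1$ is a positive definite quadratic form in $\dot X=\mathcal A_\sigma X$, and (13) gives $\dot H_1\le0$. All trajectories are therefore bounded, and no eigenvalue has positive real part. ∎

**Lemma 6 (Feasibility implies convexity).** Suppose that statement 2) of Theorem 1 holds with $\mathcal K\subset\{V\ge\underline V\}$, and that $\underline V>\frac23V^*$. Put $D=[\underline V]^{-2}[P^{\max}]$. Then $A-D$ is positive definite on $\mathcal T$.

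*Proof.* Let $Q=D^{1/2}ZD^{1/2}\succeq0$. Let $\rho$ be the maximum of $x^TQx$ over nonnegative unit vectors, and suppose that $\rho\ge1/2$. The first-order conditions at a maximizer $x$ read $(Qx)^+=\rho x$. Hence $\lambda=D^{1/2}x$ is nonzero, and $\xi=Z\lambda$ satisfies $D\xi^+=\rho\lambda$.

Take $P_i=P_i^{\max}$ where $\xi_i>0$, and $P_i=0$ elsewhere. By (6),

$$
0\ge\sum_i\lambda_i\Big(V_i^\xi+\frac{\rho\,\underline V_i^2}{V_i^\xi}-V_i^*\Big)\ge\sum_i\lambda_i\Big(\frac32\underline V_i-V_i^*\Big)>0 .
$$

This contradiction shows that $\rho<1/2$. For any nonzero $x$, then,

$$
x^TQx\le2(x^+)^TQx^++2(x^-)^TQx^-\le2\rho|x|^2<|x|^2 .
$$

So $Q\prec\mathbf I$, which is equivalent to $U^T(A-D)U\succ0$. ∎

*Proof of Theorem 2.* The linearization at $\bar X$ is $\mathcal A_g$ with $g_i=Y_i-P_i/\hat V_i^2$, and $|g_i|\le\sigma_i$. Theorem 1 and Lemma 5 give statement 1).

Next consider the loads (12), which are $\sigma_i$-Lipschitz. The closed loop is $\dot X=\mathcal A_YX$ plus a bounded term, and $\mathcal A_Y$ is Hurwitz by Lemma 5. So every trajectory is bounded. By Lemma 4 and the invariance principle, its limit set is a connected set of equilibria.

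A trajectory of the original system with $V\ge\underline V$ is also a trajectory of this one, and its limit points are solutions. By Lemma 2, there is only one limit point. This proves statement 2).

Finally, let $\underline V>\frac23V^*$. Since $J_P(\hat V)\succeq A-D$, Lemmas 5 and 6 give exponential stability for every $P\in\mathcal P$. The slope of (12) is at least $Y_i-D_{ii}$. By Lemma 6, $E$ is therefore strictly convex on the entire hyperplane $w^TV=w^TV_{ref}$.

By Lemma 1, the equilibria correspond to the critical points of $E$ on this hyperplane. So $\bar X$ is the only equilibrium, and it attracts every trajectory. Lemma 4 then gives $H(X)>H(\bar X)$ for all $X\ne\bar X$. Thus $H-H(\bar X)$ is a Lyapunov function, and $\bar X$ is stable. ∎

## IV. AN ILLUSTRATIVE EXAMPLE

Join two buses by a line of unit resistance, and take $w=V_{ref}=\mathbf 1$ and $Y=\bar I=0$. The stability condition of [1] admits no positive P load here. With $V=(1+x,1-x)$, the solutions are the roots in $(-1,1)$ of

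$$
4x+\frac{P_1}{1+x}-\frac{P_2}{1-x}=0 .
$$

*A single load is not enough.* For $P=(3,3)$, the only solution is $x=0$, and it is not voltage-stable. So the requirement $P^{\min}\le0$ cannot be dropped from Theorem 1. Switching off one load gives $P=(3,0)$, which has no solution.

*The exact limit.* For $\mathcal P=[0,p]^2$, formula (9) gives $\kappa^2=p$. The entire range is therefore stabilized for $p<1$, and no controller can serve it for $p>1$.

*The constant in Lemma 6.* At $p=8/9$, the lowest voltage on the branch is $2/3$. With $\underline V=\frac23\mathbf 1$, the form $A-D$ vanishes on $\mathcal T$. The constant in that lemma is thus sharp. We do not claim that it is necessary for global stability.

*Cancellations in the test of [1].* For $P=(p,p)$, the index $\|P_{cri}P\|_\infty$ is zero. Read literally, [1, Thm. 1] would then exclude every positive solution other than $x=0$. Yet $x=\pm\sqrt{1-p/2}$ are also solutions for $0<p<2$. Taking positive parts, as in Remark 2, prevents this cancellation.

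## V. CONCLUSIONS

For independent load ranges whose P parts contain zero, feasibility of the on/off patterns is the only obstruction to stable current sharing and voltage balancing, apart from the boundary of the range. The stable steady states inherit every convex operating limit, and a locally tuned consensus controller stabilizes them. The stability results concern constant loads and unsaturated converters, and the limits are guaranteed in steady state only. Enforcing them during transients, and extending the dynamic result to buses without a DGU, remain open.
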